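# Tracy–Widom edge scaling limits for two classes of discrete 2d random Schrödinger operators with i.i.d. vanishing potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_n=T+\sigma n^{-\alpha}\mathfrak a$ act on the torus $(\mathbb Z/n\mathbb Z)^2$. The $\mathfrak a(x)$ are i.i.d. with mean $0$, variance $1$ and all moments finite. The hopping operator $T$ is real, translation invariant and of finite range, and its symbol has a quadratic minimum along a closed curve of positive curvature. For $\alpha=\frac32$, and for $\alpha$ in a small interval around $\frac32$, we prove that the lowest eigenvalues have the edge statistics of the Gaussian orthogonal ensemble once the empirical mean of the potential is subtracted. The proof derives the edge loop equations from a local law in Fourier space.

We also show that the nearest-neighbour operator on a thin trapezoid, with the same potentials and $\alpha=\frac32$, has Tracy–Widom $\beta$ fluctuations with $\beta=16\pi^2/(3\sigma^2)$.

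## 1. Introduction

On the torus $(\mathbb Z/n\mathbb Z)^2$ we study the operator
$$
(H_n\psi)(x)=\sum_{y\in\mathbb Z^2}t(y)\psi(x-y)+\lambda\,\mathfrak a(x)\psi(x),\qquad \lambda=\sigma n^{-\alpha},\tag{1.1}
$$
where $\sigma>0$ is fixed and $t$ is real, even and finitely supported. We write $T$ for the hopping term and $\varepsilon(k)=\sum_yt(y)e^{ik\cdot y}$ for its symbol.

**Assumption 1.1.** The $\mathfrak a(x)$ are i.i.d., with a fixed law that has mean $0$, variance $1$ and finite moments of all orders. Its cumulants are denoted by $\mathfrak c_j$.

In one dimension, with nearest-neighbour hopping and zero boundary conditions, Han [H] found a universal edge limit at $\alpha=\frac32$. It is the spectrum of $-\frac{d^2}{dx^2}+\sigma b'$ on $[0,1]$, where $b'$ is white noise. He also asked whether such operators can have Tracy–Widom fluctuations. He obtained them by adding a deterministic linear drift to the potential, and doubted that they could occur for i.i.d. potentials of mean zero.

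The known edge limits in higher dimensions support this doubt. They are Poissonian in localized regimes [GK, BK] and Gaussian in the homogenization regime [BFK]. Kotowski and Virág [KV] found Tracy–Widom fluctuations for a two-dimensional operator, but used special random edge weights and an integrable polymer. Edge universality for band matrices [S, LZ] relies on random hopping terms of growing range. For diagonal disorder, the random matrix limits in [VV, DB] concern the bulk.

We show that in two dimensions, i.i.d. diagonal disorder can produce random matrix statistics at the edge, again at $\alpha=\frac32$. The minimum of a one-dimensional band has codimension one, and this is the feature we keep.

**Assumption 1.2.** We have $\varepsilon\ge0$. The zero set of $\varepsilon$ in $[-\pi,\pi]^2$ is a smooth simple closed curve $\Sigma\subset(-\pi,\pi)^2$ of positive curvature. The second normal derivative $\partial_\perp^2\varepsilon$ is positive on $\Sigma$.

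An example is $T=(\Delta+a)^2$ with $0<a<4$, where $\Delta$ is the lattice Laplacian.

### 1.1. Universal edge scaling limit on the torus

Let $\mathsf X_1^\beta<\mathsf X_2^\beta<\cdots$ be the eigenvalues of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}b'$ on $[0,\infty)$ with zero boundary condition [RRV]. Then $-\mathsf X_1^\beta$ has the Tracy–Widom $\beta$ law, and $\beta=1$ gives the edge of the Gaussian orthogonal ensemble (GOE).

For $w<0$ put $R_n(w)=n^{-2}\operatorname{Tr}(T-w)^{-1}$. For large $n$ there is a unique $w_n<0$ with $\lambda^2R_n'(w_n)=1$. Define
$$
\mathcal E_n=w_n-\lambda^2R_n(w_n)+\mathfrak c_3\lambda^3R_n(w_n)^2,\qquad \bar{\mathfrak a}=n^{-2}\sum_x\mathfrak a(x),
$$
$$
c_0=\frac1{4\pi}\int_\Sigma\Big(\frac{\partial_\perp^2\varepsilon}2\Big)^{-1/2}ds,\qquad
\gamma_n=\Big(\frac34\Big)^{1/3}\Big(\frac2{c_0}\Big)^{2/9}\lambda^{8/9}n^{-4/3}.
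$$

**Theorem 1.3.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that Assumptions 1.1 and 1.2 hold, $\sigma>0$ and $|\alpha-\frac32|\le\delta_0$. Let $E_1\le E_2\le\cdots$ be the eigenvalues of $H_n$. Then for every fixed $r$,*
$$
\Big(\frac{E_j-\lambda\bar{\mathfrak a}-\mathcal E_n}{\gamma_n}\Big)_{j\le r}\ \Longrightarrow\ (\mathsf X_j^1)_{j\le r}.
$$
*If $\alpha=\frac32$, then for each fixed $j$ and $\epsilon>0$ the $j$-th normalized eigenvector satisfies $\sum_x|\psi_j(x)|^4\le n^{-2+\epsilon}$ with probability tending to one.*

At $\alpha=\frac32$ the ground state energy thus has three terms:

- a deterministic term of order $n^{-2}$;
- an asymptotically Gaussian term $\lambda\bar{\mathfrak a}$ of order $n^{-5/2}$;
- a Tracy–Widom term of order $n^{-8/3}$.

The second term translates the whole spectrum. The gaps $(E_{j+1}-E_j)/\gamma_n$ therefore converge to the GOE edge gaps with no centering at all. To our knowledge this is the first proof of such edge statistics for fixed translation-invariant hopping and i.i.d. diagonal disorder. We have not optimized $\delta_0$, and we do not determine the full range of $\alpha$.

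### 1.2. Tracy–Widom $\beta$ fluctuations on a thin trapezoid

Assumption 1.2 excludes $T=-\Delta$. For that operator there is a different and much simpler mechanism. Let
$$
\Omega_n=\{(x,y)\in\mathbb Z^2:\ 1\le x\le n^2/2,\ \ 1\le y<n-\lfloor x/n\rfloor\}.
$$

**Proposition 1.4.** *Under Assumption 1.1, let $E_1\le E_2\le\cdots$ be the eigenvalues of $-\Delta+\sigma n^{-3/2}\mathfrak a$ on $\Omega_n$ with zero boundary conditions. Put $\beta=16\pi^2/(3\sigma^2)$. For every fixed $r$,*
$$
\Big((2\pi^2)^{-2/3}n^{8/3}\big(E_j-2+2\cos\tfrac\pi n\big)\Big)_{j\le r}\ \Longrightarrow\ (\mathsf X_j^\beta)_{j\le r}.
$$

Here the narrowing of the domain supplies the drift that [H] inserts by hand. The proof combines [RRV] with the thin-domain reduction used by Friedlander and Solomyak [FS].

### 1.3. Origins of the methods

The resemblance between a two-dimensional potential on a thin momentum shell and a Wigner matrix was observed by Poirot [P]. We use the cumulant expansion of [KKP] and recursive moment estimates as in [HK, LS]. A random shift that masks Tracy–Widom fluctuations also occurs for sparse matrices [HLY].

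Loop equations were used to prove edge universality in [HMY], and the moment bound (6.1) follows [BMP]. We recall that Bourgade and Huang have announced a characterization of Airy processes by loop equations. We therefore claim no priority for Proposition 6.1, although we prove it in full.

## 2. Proof sketch

Put
$$
N=n^2,\qquad \kappa=\lambda^{2/3},\qquad m=\kappa N,\qquad\tau=m^{-1/3},
$$
and rescale the operator:
$$
\mathsf H=\kappa^{-2}(H_n-\lambda\bar{\mathfrak a})=\kappa^{-2}T+W,\qquad W=\kappa^{-1/2}(\mathfrak a-\bar{\mathfrak a}).
$$
In the Fourier basis, $\kappa^{-2}T$ is of order one only for momenta within distance $O(\kappa)$ of $\Sigma$. There are about $m$ of these. The off-diagonal entries of $W$ have variance $1/m$. So $\mathsf H$ resembles a deformed Wigner matrix of size $m$, with edge spacing $\tau^2$.

The difference is that entries with the same momentum transfer are equal. These coincidences correspond to solutions of $k_1+k_2+k_3+k_4=0$ near $\Sigma$. At $\alpha=\frac32$, curvature limits their number to $O(m^2\log m)$. This is enough for a local law (Sections 3 and 4).

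The solutions in which the momenta cancel in pairs give the GOE loop equations. The others are too numerous to discard, and Section 5 shows that they cancel in expectation. Section 6 shows that the loop equations determine the limit.

## 3. Integration by parts in Fourier space

### 3.1. Notation

Fix a small $\delta>0$, put $A=n^\delta$, and assume $|\alpha-\frac32|\le\delta/4$. We write $X\preceq Y$, or $X=O_\preceq(Y)$, if $|X|\le CA^aY$ with an *absolute* exponent $a$. Constants $C,c$ may depend on everything except $n$. Only finitely many exponents $a$ occur, and we take $\delta$ so small that $A^a\le\tau^{-1/10}$ for all of them. Note that $\kappa\preceq\tau^3$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$.

The letters $x,y$ denote sites, and $k,p,q$ denote momenta in $\frac{2\pi}n\mathbb Z^2/2\pi\mathbb Z^2$. We use
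$$
(f,h)=\sum_xf(x)h(x),\quad\langle f\rangle=N^{-1}\sum_xf(x),\quad\mathbf e_k(x)=N^{-1/2}e^{ik\cdot x},\quad\hat f(k)=(\mathbf e_{-k},f).
$$
The pairing is bilinear. For $w<0$ let $M=(\kappa^{-2}T-w)^{-1}$, with eigenvalues $M_k$, and set
$$
g(w)=\frac{\operatorname{Tr}M}m,\quad S(q)=\frac1m\sum_kM_kM_{q-k},\quad\omega_k=\frac1{1+\varepsilon(k)/\kappa^2},\quad\rho(q)=\frac1m\sum_k\omega_k\omega_{q-k}.
$$
The geometry of $\Sigma$ enters only through the following lemma, proved in Appendix A.

**Lemma 3.1.** *The following hold for large $n$.*

1. *$g(w)\to c_0(-w)^{-1/2}$ with all derivatives, locally uniformly in $w<0$. In particular, $g'(w_*)=1$ has a unique solution $w_*\to-(c_0/2)^{2/3}$, and $\mu:=g''(w_*)/2\to\frac34(2/c_0)^{2/3}$.*
2. *$\sum_k\omega_k\rho(k+q)\le A$ for every $q$.*
3. *$S(q)\le1-1/A$ for $q\ne0$ and $w\le w_*$.*

From now on $w\le w_*$. Then $0<M_k\le C\omega_k$, $\sum\omega_k\le Cm$, $\rho\le C$ and $\sum\rho(q)^2\le CA$. Define
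$$
E(w)=w-g(w)+\mathfrak c_3\kappa^{1/2}g(w)^2,\qquad E_*=E(w_*)=\kappa^{-2}\mathcal E_n.
$$
We consider nonreal $z=E(w)+\zeta$ with $\zeta\preceq\tau^2$, and put
$$
G=(\mathsf H-z)^{-1},\qquad\mathring G=G-M,\qquad u_x=\kappa^{-1}\mathring G_{xx},\qquad v_x=\kappa^{-1}(\mathring GM)_{xx}.
$$
Then $u_x=\sum_q\theta_qe^{-iq\cdot x}$, where $\theta_q=m^{-1}\sum_k(\mathbf e_k,\mathring G\mathbf e_{q-k})$. We write $\theta=\theta_0=m^{-1}\operatorname{Tr}\mathring G$.

### 3.2. Entries and test functions

Let $\mathcal F$ consist of the vectors
$$
f_k=\mathbf e_k/\omega_k,\qquad f_x=A^{-12}(\tau/\kappa)^{1/2}\mathbf 1_x.
$$
Fix $w$, a parameter $\Lambda$ with $\tau\le\Lambda\preceq\tau$, and a set of boundedly many spectral parameters that is closed under conjugation. A *column* is a vector $Gh$ with $h\in\mathcal F$. An *entry* is a variable $\mathcal X_i=\Lambda^{-1}(f,\mathring Gh)$ with $f,h\in\mathcal F$. Its two columns are denoted by $\psi_i=Gf$ and $\psi_i'=Gh$.

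Suppose that $\|\mathcal X\|_\infty\le1$. The column $Gf_p$ is the sum of a *spike* $(M_p/\omega_p)\mathbf e_p$ and a *flat part* $\mathring Gf_p$, whose $k$-th Fourier coefficient is at most $C\Lambda\omega_k$. The column $Gf_x$ is entirely flat, because
$$
|\widehat{Mf_x}(k)|\le CA^{-12}\tau^2\omega_k.\tag{3.1}
$$
Also $|\theta_q|\le\Lambda\rho(q)$, and the coefficients of $v$ obey the same bound up to a constant. Lemma 3.1(2) and Parseval's identity give, for every column $\psi$,
$$
\|\psi\|^2\le Cm\Lambda^2,\qquad\langle|\psi|^4\rangle\preceq\kappa^2\tau^4,\qquad\langle|u|^2+|v|^2\rangle\preceq\tau^2,\qquad N^{-1}\|G\|_{\rm HS}\preceq\kappa\tau.\tag{3.2}
$$
The entries involving $f_x$ give
$$
G_{xy}\preceq\kappa,\qquad|\psi(x)|^2\preceq\kappa\tau.\tag{3.3}
$$
Since $(\mathbf e_k,u\psi)=\sum_p\theta_{k+p}\hat\psi(p)$, we also have
$$
|(\mathbf e_k,u\psi)|\le CA\Lambda^2\quad\text{for flat }\psi.\tag{3.4}
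$$

Define
$$
Q(h_1,\dots,h_4)=\frac1\kappa\sum_x\prod_jh_j(x)-\frac{(h_1,h_2)(h_3,h_4)}m=\frac1m\sum_{\substack{k_1+\dots+k_4=0\\k_1+k_2\ne0}}\prod_j\hat h_j(k_j).
$$
Expand $Q(\mathbf e_k,\psi_1,\psi_2,\psi_3)$, for three columns, into spikes and flat parts. The term without spikes is $O(A\Lambda^3)$. The terms with at least two spikes are $O(1/m)$. Hence
$$
Q(\mathbf e_k,\psi_1,\psi_2,\psi_3)=\sum_jQ_j+O(A\Lambda^3),\qquad|Q_j|\le C\Lambda^2\rho(k+p_j),\tag{3.5}
$$
where $Q_j$ is the term in which only $\psi_j$ contributes its spike, located at $p_j$.

For smooth $\Phi=\varphi(\mathcal X)$, let $|\Phi|_j$ be the sum of the absolute values of all partial derivatives of order $j$. Let $\Phi_i$ denote the first derivatives. These are Wirtinger derivatives, and the conjugate of an entry is again an entry. We call $\Phi$ a *test function* if $\varphi$ is supported in $\{\|\mathcal X\|_\infty\le1\}$ and $|\Phi|_j\le C_jn^{C_*}$, with $C_*$ independent of $j$. Put
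$$
\mathcal N(\Phi)=n^{-K}+\sum_{j=0}^J\tau^{(j-3)_+}\mathbb E|\Phi|_j.
$$
Bounds containing $\mathcal N(\Phi)$ are asserted for every $K$, with $J$ large in terms of $K$ and $C_*$.

### 3.3. The cumulant expansion

Write $\partial_x=\partial/\partial\mathfrak a(x)$.

**Lemma 3.2.** *Let $B$ be a deterministic matrix and $\phi_x=(GBM)_{xx}$. Suppose that $N\langle|\phi|^2\rangle^{1/2}+\|GBM\|_{\rm HS}\le b$ whenever $\|\mathcal X\|_\infty\le1$. Then for every test function,*
$$
\begin{aligned}
\mathbb E[\operatorname{Tr}(B\mathring G)\Phi]={}&\mathbb E\Big[\Big(\sum_x(u_x+\zeta)\phi_x-\frac{\operatorname{Tr}G^2BM}m\Big)\Phi\Big]\\
&-\kappa^{-1/2}\sum_x\mathbb E[\phi_x\partial_x\Phi]+O_\preceq\big(b\tau^{5/2}\mathcal N(\Phi)\big).
\end{aligned}\tag{3.6}
$$

*Proof.* The resolvent identity gives
$$
\operatorname{Tr}(B\mathring G)=-\kappa^{-1/2}\sum_x\mathfrak a(x)(\phi_x-\langle\phi\rangle)-(g-\mathfrak c_3\kappa^{1/2}g^2-\zeta)\sum_x\phi_x.\tag{3.7}
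$$
Multiply by $\Phi$, and apply in each variable the formula of [KKP],
$$
\mathbb E[\mathfrak aF(\mathfrak a)]=\sum_{j=1}^J\frac{\mathfrak c_{j+1}}{j!}\mathbb EF^{(j)}(\mathfrak a)+O(\sup|F^{(J+1)}|).
$$
Here $\partial_x=\mathsf D_x-N^{-1}\sum_y\mathsf D_y$, where $\mathsf D_y=\kappa^{-1/2}\partial/\partial W_y$.

*Order one.* We have $\sum_x\partial_x=0$, and
$$
\mathsf D_x\phi_x=-\kappa^{1/2}(g+u_x)\phi_x,\qquad\kappa^{-1/2}N^{-1}\sum_y\mathsf D_yG=-G^2/m.
$$
These identities cancel the term $g$ in (3.7) and produce the explicit terms of (3.6).

*Higher orders.* The term of order $j$ is $\kappa^{-1/2}N$ times a bounded combination of averages of $\mathsf D_{y_1}\cdots\mathsf D_{y_j}(\phi_{y_0}\Phi)$. Each $y_l$ is either $x$ or a new site, and $x$ and the new sites are averaged independently. By (3.2) and (3.3), there is $\epsilon_1\preceq\kappa^{1/2}$ with $\epsilon_1\le\tau$ such that:

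- An $l$-th derivative of $\phi_{y_0}$ is a sum of products $\pm\kappa^{-l/2}G_{y_0y_1}\cdots G_{y_{l-1}y_l}(GBM)_{y_ly_0}$. Its root mean square over the sites is at most $C\epsilon_1^lb/N$.
- For $l\ge1$, an $l$-th derivative of an entry is a sum of products $\pm\kappa^{-l/2}\Lambda^{-1}\psi(y_1)G_{y_1y_2}\cdots\psi'(y_l)$. It is at most $C\epsilon_1^l$, and its root mean square is at most $C\tau\epsilon_1^l$.

So the term of order $j\ge3$ is $\preceq b\tau^j\sum_{l\le j}\mathbb E|\Phi|_l$. In the remainder, replacing root mean squares by maxima costs at most a factor $N$. The remainder is therefore negligible for large $J$.

*Order two.* The preceding bounds give size $b\tau^{3/2}$, and we need one more factor $\tau$. Cauchy–Schwarz supplies it if a derivative falls on $\Phi$. It also supplies it if a factor $G$ joins two independent sites, by the last bound in (3.2). The only remaining term is
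$$
-\mathfrak c_3\kappa^{1/2}\sum_x(g+u_x)^2\phi_x\Phi.
$$
Its $g^2$ part cancels against (3.7). The rest gains a factor $\tau$, because $u_x\preceq1$ and $\langle|u|^2\rangle\preceq\tau^2$. ∎

We use the lemma in two ways.

*Entries.* Let $B=hf^{\mathsf T}$ with $f,h\in\mathcal F$, so that $\phi_x=(Mf)(x)(Gh)(x)$. By (3.1) and Lemma 3.1(2), $\langle|Mf|^4\rangle\preceq N^{-2}$. Thus (3.2) allows $b\preceq\tau^{-1/2}$, and
$$
\begin{aligned}
\mathbb E[(f,\mathring Gh)\Phi]={}&\mathbb E\Big[\Big((Mf,(u+\zeta)Gh)-\frac{(GMf,Gh)}m\Big)\Phi\Big]\\
&+\Lambda^{-1}\sum_i\mathbb E[\Phi_iQ(Mf,Gh,\psi_i,\psi_i')]+O_\preceq(\tau^2\mathcal N(\Phi)).
\end{aligned}\tag{3.8}
$$
Define
$$
Z(k,f_p)=(f_k,\mathring Gf_p)-\frac{M_kM_p}{\omega_k\omega_p}\theta_{k+p},\qquad Z(k,f_x)=(f_k,\mathring Gf_x).
$$
For $f=f_k$, the bounds (3.2) and (3.4) reduce (3.8) to
$$
\mathbb E[Z(k,h)\Phi]=\frac{M_k}{\omega_k\Lambda}\sum_i\mathbb E[\Phi_iQ(\mathbf e_k,Gh,\psi_i,\psi_i')]+O_\preceq(\tau^2\mathcal N(\Phi)).\tag{3.9}
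$$

*Traces.* For $B=I/m$ we have $N\phi_x=g'(w)+v_x$. For $B=M/m$ we have $N\phi_x=\frac12g''(w)+\kappa^{-1}(\mathring GM^2)_{xx}$. In both cases $b\le C$, and the last summand has root mean square $\preceq\tau$. The constant summand drops out of $\sum\phi_x\partial_x\Phi$, and $\partial_x\mathcal X_i$ has root mean square $\preceq\kappa^{1/2}\tau$. Cauchy–Schwarz gives
$$
(1-g'(w))\,\mathbb E[\theta\Phi]\preceq\tau^2\mathcal N(\Phi),\qquad\mathbb E[(\langle v\rangle-\tfrac12g''(w)\theta)\Phi]\preceq\tau^2\mathcal N(\Phi).\tag{3.10}
$$

### 3.4. From test functions to high probability

Let $\chi=\chi_0(\sum_i|\mathcal X_i|^{2\lceil10\log n\rceil})$, where $\chi_0$ is smooth, equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. There are $O(n^4)$ entries. So $\chi=1$ when $\|\mathcal X\|_\infty\le\frac12$, and Hölder's inequality gives $|\chi|_j\le C_j(\log n)^j$.

**Lemma 3.3.** *Let $X$ be a polynomial of degree at most two in the entries, whose coefficients have bounded absolute sum. Let $\tau\le\epsilon\le C/A$. If $|\mathbb E[X\Phi]|\le C\epsilon\mathcal N(\Phi)$ for all test functions, then $\chi|X|\le\epsilon^{1/5}$ w.o.p.*

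*Proof.* Put $Y=\chi X$ and $\Phi=\chi Y^{r-1}\bar Y^r$. Then $|\Phi|_j\le C(\log n)^j|Y|^{(2r-1-j)_+}$. Since $\epsilon\tau^{(j-3)_+}\le\epsilon^{(j+1)/4}$, the hypothesis gives
$$
\mathbb E|Y|^{2r}\le(\log n)^C\sum_{j=1}^{2r}\epsilon^{j/4}\,\mathbb E|Y|^{2r-j}.
$$
By Young's inequality, $\mathbb E|Y|^{2r}\le(\log n)^{C}\epsilon^{r/2}$. Apply Markov's inequality with $r$ large. ∎

## 4. Bounds on the resolvent and the lowest eigenvalue

**Proposition 4.1.** *There is an absolute exponent $a_0$ such that the following hold w.o.p.*

1. *$\mathsf H\ge E_*-A^{a_0}\tau^2$.*
2. *$(f,(G(z)-M(w_*))h)\preceq\tau$ for all $f,h\in\mathcal F$ and all $z$ in*
$$
\mathcal D=\{z:\ |z-E_*|\le A^{a_0+1}\tau^2,\ |\operatorname{Im}z|\ge\tau^2/A\}.
$$
3. *Every normalized eigenvector with eigenvalue at most $E_*+A\tau^2$ satisfies $\sum|\psi(x)|^4\preceq1/N$.*

*Proof.* Take $\Lambda=A^{10}\tau$ and the spectral parameters $E(w)\pm i\tau^2$. We first show that the bound $\|\mathcal X\|_\infty\le\frac12$ improves itself. In Steps 1–3, pointwise conclusions hold w.o.p. on the event $\{\chi=1\}$.

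*Step 1: the trace.* By Lemma 3.1(1), $1-g'(w)\ge c\min(1,w_*-w)$. Choose $w_0=w_*-A^a\tau$ with a large absolute $a$. For $w\le w_0$, (3.10) then gives $|\mathbb E[\theta\Phi]|\le CA^{-60}\Lambda\mathcal N(\Phi)$. By Lemma 3.3,
$$
|\theta|\le A^{-12}\Lambda=A^{-2}\tau.\tag{4.1}
$$

*Step 2: entries with a momentum index.* Since $M$ is Hermitian, the Ward identity gives, whenever $\|\mathcal X\|_\infty\le1$,
$$
m^{-1}\|Gh\|^2=\tau\,|\operatorname{Im}(\bar h,\mathring Gh)|\le\Lambda\tau.\tag{4.2}
$$
Cauchy–Schwarz now gives $|Q_j|\le C\Lambda\tau$ in (3.5). So (3.9) is $O(\tau\mathcal N(\Phi))$, and Lemma 3.3 yields $|Z(k,h)|\le A^{-2}\Lambda$. Moreover,
$$
(1-S(q))\theta_q=\frac1m\sum_k\omega_k\omega_{q-k}Z(k,f_{q-k}).\tag{4.3}
$$
Lemma 3.1(3) gives $|\theta_q|\le C\Lambda/A$ for $q\ne0$. Together with (4.1), this shows $|(f_k,\mathring Gh)|\le C\Lambda/A$.

*Step 3: entries with two site indices.* Use (3.8) with $f=f_x$ and $h=f_y$. Expand $Mf_x=\sum b_k\mathbf e_k$. By (3.1), $\sum|b_k|\le CA^{-12}/\tau$. The one-spike terms contribute at most
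$$
C\Lambda\max_p\sum_k|b_k|\rho(k+p)\le C\tau^2\Lambda
$$
times $\mathcal N(\Phi)$. By (3.2), (3.4) and (3.5), the other explicit terms contribute at most $CA\Lambda^2\sum|b_k|\le C\Lambda/A$ times $\mathcal N(\Phi)$. Hence $|(f_x,\mathring Gf_y)|\le A^{-1/5}\Lambda$.

*Step 4: continuity.* For each $w\le w_0$ we have shown that w.o.p. $\|\mathcal X\|_\infty\le\frac12$ implies both $\|\mathcal X\|_\infty\le\frac14$ and (4.1). Also $\|W\|\le n$ w.o.p., so the premise holds at $w=-n^{20}$. The entries are deterministically $n^{50}$-Lipschitz in $w$. A union bound over a grid of mesh $n^{-100}$ shows that w.o.p.
$$
\|\mathcal X\|_\infty\le\tfrac12\quad\text{and}\quad|\theta|<\tau\qquad\text{for all }w\in[-n^{20},w_0].
$$

An eigenvalue at $E(w)$ would force $|\operatorname{Im}\theta|\ge1/(m\tau^2)=\tau$. So $\mathsf H\ge E(w_0)$. Since $E'=1-g'+O(\kappa^{1/2})$, we have $E_*-E(w_0)\preceq\tau^2$. This proves (1).

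Let $z_0=E(w_0)+i\tau^2$ and $G_0=G(z_0)$. By (4.2), $\|G_0h\|^2\preceq1/\tau$ for $h\in\mathcal F$. Claim (2) follows from
$$
G(z)-G_0=(z-z_0)G_0\big[1+(z-z_0)G(z)\big]G_0,\qquad M_k(w_*)-M_k(w_0)\preceq\tau\omega_k^2.
$$
For an eigenvector as in (3), $|(\psi,f_k)|^2\preceq\tau^4\|G_0f_k\|^2\preceq1/m$. Thus $\hat\psi(k)\preceq\omega_km^{-1/2}$, and Lemma 3.1(2) gives (3). ∎

## 5. Loop equations at the edge

In this section $w=w_*$, and all spectral parameters lie in $\mathcal D$. Choose $\Lambda\preceq\tau$ so that w.o.p. all entries are at most $\frac14$. All quantities below are deterministically bounded by powers of $n$. We may therefore use polynomials in the entries as test functions: inserting or removing the factor $\chi$ changes expectations by $O(n^{-K})$.

Put $\gamma=\mu^{1/3}\tau^2$. Write the eigenvalues of $\mathsf H$ as $E_*+\gamma x_j$, with $x_1\le x_2\le\cdots$, and define
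$$
s(\xi)=m\gamma\,\theta(E_*+\gamma\xi)=\sum_j\frac1{x_j-\xi}-m\gamma g(w_*).
$$
Let $F$ be a polynomial of bounded degree in $s(\xi_1),\dots,s(\xi_r)$, with coefficients at most $n^C$. Put $[F]=1+\sum_{j\ge0}\mathbb E|\nabla^jF|$. Since $\theta=\sum_p(\omega_p^2/m)(f_p,\mathring Gf_{-p})$, we have $|F|_j\le(C\Lambda/\tau)^j|\nabla^jF|$. Hence $\mathcal N(F)\preceq[F]$.

### 5.1. Cancellation of unpaired momenta

Primes in this subsection indicate evaluation at $z'$. Define
$$
\mathcal C(z,z')=\langle vu'\rangle-\langle v\rangle\langle u'\rangle.
$$

**Lemma 5.1.** *Uniformly in $z,z'\in\mathcal D$,*
$$
\mathbb E\big[\big(\mathcal C(z,z')-2m^{-2}\operatorname{Tr}MGG'\big)F\big]\preceq\tau^{11/5}[F].
$$

*Proof.* *Step 1: one-spike terms are small.* Fix $p,p'$ and $q\ne0$, and put
$$
Y_q=\frac1m\sum_k(\mathbf e_k,\mathring Gf_p)(\mathbf e_{q-k},\mathring G'f_{p'}).
$$
Apply (3.9) with $h=f_p$ and the test function $(\mathbf e_{q-k},\mathring G'f_{p'})\Phi$. Multiply by $\omega_k/m$ and sum over $k$.

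When the derivative falls on the new factor, the spike of $G'\mathbf e_{q-k}$ contributes $S(q)Y_q\Phi$, up to $O(\Lambda^2|\Phi|/m)$. Every other one-spike term, and the term $\theta_{k+p}$ in $Z$, carries a factor $\rho(k+p_j)$ with $p_j$ independent of $k$. Summation turns that factor into at most $A/m$. The remaining terms are $\preceq\tau^3\mathcal N(\Phi)$. Therefore
$$
(1-S(q))\,\mathbb E[Y_q\Phi]\preceq\tau^3\mathcal N(\Phi).
$$
By Lemmas 3.1(3) and 3.3, $Y_q\preceq\tau^{11/5}$ w.o.p. For columns with momentum indices, $Q_j$ is a bounded multiple of some $Y_{k+p_j}$, up to $O(\Lambda^2/m)$. So w.o.p.
$$
Q_j\preceq\tau^{11/5}\qquad\text{if }k+p_j\ne0.\tag{5.1}
$$

*Step 2: the modes $\theta_q$.* Let $\Phi$ be a polynomial in entries with two momentum indices, and let $q\ne0$. Insert (3.9) into (4.3). For each $i$, (5.1) applies to all one-spike terms except for at most two values of $k$. These have weight $O(1/m)$. Thus
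$$
\mathbb E[\theta_q\Phi]\preceq\tau^{6/5}\mathcal N(\Phi).\tag{5.2}
$$

*Step 3: summation.* In Fourier variables,
$$
\mathcal C(z,z')=\frac1{m^2}\sum_{\substack{k_1+\dots+k_4=0\\k_1+k_2\ne0}}M_{k_1}(\mathbf e_{k_1},\mathring G\mathbf e_{k_2})(\mathbf e_{k_3},\mathring G'\mathbf e_{k_4}).
$$
Each of the families $k_3=-k_1$ and $k_4=-k_1$ contributes $m^{-2}\operatorname{Tr}M\mathring G\mathring G'$. Their overlap and the excluded terms contribute $O(\Lambda^2/m)$. Replacing $\mathring G\mathring G'$ by $GG'$ costs $O(1/m)$.

For any other quadruple, apply (3.9) with $k=k_1$, $h=f_{k_2}$ and $\Phi=(f_{k_3},\mathring G'f_{k_4})F$. Here $\mathcal N(\Phi)\preceq\tau[F]$. The term $\theta_{k_1+k_2}$ is controlled by (5.2). The spikes at $k_2,k_3,k_4$ are controlled by (5.1). So are the spikes coming from derivatives of $F$, except those of $(f_p,\mathring Gf_{-p})$ with $p=\pm k_1$, which have weight $O(1/m)$ in $\theta$. Consequently
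$$
\mathbb E\big[(f_{k_1},\mathring Gf_{k_2})(f_{k_3},\mathring G'f_{k_4})F\big]\preceq\tau^{11/5}[F].
$$
Finally, $m^{-2}\sum\omega_{k_1}\cdots\omega_{k_4}\le CA$, where the sum runs over $k_1+\dots+k_4=0$. ∎

### 5.2. The equations

Write $s[\xi,\xi',\xi']=\partial_{\xi'}\frac{s(\xi)-s(\xi')}{\xi-\xi'}$ and
$$
\mathcal L_\xi F=\big(s(\xi)^2+\xi+s'(\xi)\big)F+2\sum_js[\xi,\xi_j,\xi_j]\,\partial_jF.
$$

**Proposition 5.2.** *Suppose that $\xi$ and the $\xi_j$ have modulus at most $A^{a_0+1/2}$ and lie at distance at least $A^{-1/2}$ from $\mathbb R$. Then $\mathbb E\,\mathcal L_\xi F\preceq\tau^{1/5}[F]$.*

*Proof.* Let $z=E_*+\gamma\xi$ and $z_j=E_*+\gamma\xi_j$. Apply (3.6) with $B=I/m$ and $\Phi=F$. The terms linear in $\theta$ cancel because $g'(w_*)=1$. Also
$$
\partial_x\theta=-\kappa^{1/2}m^{-1}\partial_z(u_x-\theta).
$$
We obtain
$$
\mathbb E\Big[\Big(\gamma\xi+\theta\langle v\rangle+\mathcal C(z,z)-\frac{\operatorname{Tr}MG^2}{m^2}\Big)F+\gamma\sum_j\partial_jF\,\partial_{z_j}\mathcal C(z,z_j)\Big]\preceq\tau^{5/2}[F].
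$$
We make three substitutions, each with error $O_\preceq(\tau^{11/5}[F])$.

- The second bound in (3.10), with $\Phi=\theta F$, replaces $\theta\langle v\rangle$ by $\mu\theta^2$.
- Lemma 5.1 replaces $\mathcal C(z,z')$ by $2m^{-2}\operatorname{Tr}MGG'$.
- The quantity $m^{-1}\operatorname{Tr}MGG'$ is the divided difference of $\langle v\rangle$ at $z,z'$. By (3.10) and Cauchy's estimate, we may replace it by the divided difference of $\mu\theta$.

For the last term of the equation, make these substitutions with $\partial_jF$ fixed and $z'$ as a free variable. The error is holomorphic in $z'$, so applying $\gamma\partial_{z'}$ costs a factor $O_\preceq(1)$. Since $\gamma^3=\mu/m^2$, the resulting expression is $\gamma\,\mathbb E\mathcal L_\xi F$. ∎

## 6. Identification of the edge scaling limit

A Herglotz function is a holomorphic function $s$ on $\mathbb C\setminus\mathbb R$ with $s(\bar\xi)=\overline{s(\xi)}$ and $\operatorname{Im}s\ge0$ in the upper half-plane. For $\eta=\operatorname{Im}\xi>0$ and $\xi'\in\{\xi,\bar\xi\}$, its integral representation gives
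$$
|s'(\xi)|\le\operatorname{Im}s(\xi)/\eta,\qquad|s[\xi,\xi',\xi']|\le\operatorname{Im}s(\xi)/\eta^2.
$$
On compact sets, $|s|\le C|s(i)|$. With $P=s(\xi)^2+\xi$ and $F=P^{p-1}\bar P^p$, it follows that
$$
\mathbb E|P|^{2p}\le\mathbb E\Big[\frac{\operatorname{Im}s}\eta|P|^{2p-1}+8p\frac{|s|\operatorname{Im}s}{\eta^2}|P|^{2p-2}\Big]+|\mathbb E\mathcal L_\xi F|.\tag{6.1}
$$

### 6.1. Uniqueness for the loop equations

**Proposition 6.1.** *There is at most one law of a random Herglotz function that has all moments finite and satisfies $\mathbb E\mathcal L_\xi F=0$ for all nonreal $\xi,\xi_j$ and all polynomials $F$.*

*Proof.* *Step 1: moment bounds.* By (6.1) and Hölder's inequality, $\|P\|_{2p}\le C\sqrt p\,\|s\|_{2p}/\eta$. Since $|s|^2\le|\xi|+|P|$,
$$
\|s(\xi)\|_{2p}\le|\xi|^{1/2}+C\sqrt p/\eta.\tag{6.2}
$$
Let $s_0$ be the Herglotz function with $s_0^2=-\xi$. For large $R$ and $|\xi-iR|\le R/2$, we have $|P|\ge|s-s_0|\operatorname{Im}s_0\ge c\sqrt R\,|s-s_0|$. Set $d(y)=R\,(s-s_0)(Ry)$ and expand
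$$
d(\pm i+t/4)=\sum_{a\ge0}d_{\pm,a}t^a.
$$
Cauchy's formula then gives $\|d_{\pm,a}\|_p\le C\sqrt p$ for $p\le R^3$.

*Step 2: a contraction.* Give the monomial $\mathfrak M=\prod_{j=1}^kd_{\pm_j,a_j}$ the weight $|\mathfrak M|=\sum_j(a_j+1)$. For two solutions, with expectations $\mathbb E_1$ and $\mathbb E_2$, put
$$
D_l=\max_{|\mathfrak M|\le l}\frac{|\mathbb E_1\mathfrak M-\mathbb E_2\mathfrak M|}{L^{|\mathfrak M|}\sqrt{k!}},
$$
where $L$ is a large constant. By Step 1, $D_l\le2$ for $l\le R^3$.

With $\hbar=R^{-3/2}$ and $F=\prod_{j=2}^kd(y_j)$, the loop equation reads
$$
\mathbb E[d(y)F]=-\frac1{2s_0(y)}\mathbb E\Big[\big(s_0'+\hbar(d^2+d')\big)(y)F+2\sum_{j\ge2}(s_0+\hbar d)[y,y_j,y_j]\,\partial_jF\Big].
$$
Take $\mathfrak M$ of weight at most $l$, with $a_1$ its smallest index, and extract the corresponding Taylor coefficient. The Taylor coefficients of $1/s_0$ are absolutely summable. We bound the contribution of each term to the normalized difference.

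- The terms without $\hbar$ remove one factor, or remove two factors in $k-1$ ways. Their coefficients are bounded, so they contribute at most $(C/L)D_l$.
- The term $d^2$ gives monomials with $k+1$ factors and weight at most $|\mathfrak M|+1$. Their coefficients have absolute sum at most $C(a_1+1)\le Cl/k$. They contribute at most $C\hbar LlD_{l+1}$.
- The term $d'$ raises the weight by at most one, with coefficient sum at most $C(a_1+1)$. It obeys the same bound.
- If $y$ and $y_j$ lie in the same half-plane, the coefficient of $t^at_j^{a_j}$ in $d[y,y_j,y_j]$ is $16(a_j+1)d_{\pm,a+a_j+2}$. Otherwise $1/(y-y_j)$ has an absolutely summable expansion. The coefficient is then a combination of $d_{\pm,b}$ with $b\le\max(a,a_j+1)$, with coefficient sum at most $C(a_j+1)$. In both cases the weight rises by at most one, and summing over $j$ gives at most $C\hbar LlD_{l+1}$.

Fix $L$ large enough to absorb the first contribution. Then $D_l\le C\hbar lD_{l+1}$. Iterating up to $l=\lfloor1/(2C\hbar)\rfloor$ gives, for every fixed $l$,
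$$
D_l\le C_l\,e^{-cR^{3/2}}.\tag{6.3}
$$

*Step 3: analyticity.* For fixed signs and orders of differentiation, consider
$$
h(\xi)=(\mathbb E_1-\mathbb E_2)\prod_js^{(a_j)}(\pm_j\xi).
$$
This function is holomorphic in the upper half-plane. By (6.2), $h(\xi)\xi^{-K}$ is bounded on $\operatorname{Im}\xi\ge1$ for some $K$. By (6.3), $h(iR)$ decays faster than every exponential.

For $b>0$, the Phragmén–Lindelöf principle in the two quadrants shows that $e^{-ib(\xi-i)}h(\xi)\xi^{-K}$ is bounded on $\operatorname{Im}\xi\ge1$. It is then bounded by its supremum on $\operatorname{Im}\xi=1$, which does not depend on $b$. Letting $b\to\infty$ gives $h=0$.

Thus the variables $s^{(a)}(i)$ and their conjugates have the same joint moments under both laws. By (6.2), these moments determine the law of $s$. ∎

### 6.2. Completing the proof of Theorem 1.3

Fix $\xi$ and $p$. By Proposition 5.2 and $|s|^2\le|\xi|+|P|$, the right side of (6.1) is at most $C\,\mathbb E(1+|P|)^{2p-1/2}$. So all moments of $s(\xi)$ are bounded uniformly in $n$. The functions $s$ are therefore tight for locally uniform convergence, and every limit satisfies the hypotheses of Proposition 6.1.

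Now let $g_N$ be the Stieltjes transform of an $N\times N$ GOE matrix with off-diagonal variance $1/N$. Put $s(\xi)=N^{1/3}(g_N(-2+N^{-2/3}\xi)-1)$. Gaussian integration by parts gives
$$
\mathbb E\mathcal L_\xi F=-N^{-1/3}\xi\,\mathbb E[s(\xi)F].
$$
The same argument applies to this sequence, so the two sequences have the same limit.

Locally uniform convergence of Herglotz functions implies vague convergence of their measures. The rescaled lowest GOE eigenvalues converge jointly to $(\mathsf X^1_j)$ [RRV, Theorem 1.1]. Hence, for our operator, $\sum_j\delta_{x_j}$ converges vaguely in law to $\sum_j\delta_{\mathsf X_j^1}$.

It remains to prevent $x_1$ from escaping to $-\infty$. Proposition 4.1 gives $x_1\ge-CA^{a_0}$ w.o.p. For $1\le R\le CA^{a_0}$ take $\xi=-R+i$, so that $s^2=R-i+P$. Then
$$
|s|\operatorname{Im}s\le C(1+|P|).\tag{6.4}
$$
Indeed, if $|P|\le R/2$, then $\operatorname{Re}s^2>0$, and the left side is at most $|\operatorname{Im}s^2|$. Otherwise $|s|^2\le1+3|P|$.

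Apply (6.1) with $p=2$. Here $[F]\preceq1+\mathbb E|P|^3$, so (6.4) and Proposition 5.2 give $\mathbb E|P|^4\le C$, uniformly in $R$ and $n$. A point $x_j\in[-R-1,-R+1]$ forces $\operatorname{Im}s\ge\frac12$. By (6.4) and $|s|^2\ge R-|P|$, it then forces $1+|P|\ge c\sqrt R$. This has probability $O(R^{-2})$.

Summing over integers $R\ge R_0$ gives $\limsup_n\mathbb P(x_1\le-R_0)\le C/R_0$. Hence $(x_j)_{j\le r}\Rightarrow(\mathsf X_j^1)_{j\le r}$. Since $\kappa^2\gamma/\gamma_n\to1$, this is the first assertion, with $\delta_0=\delta/4$.

When $\alpha=\frac32$ we may take $\delta$ arbitrarily small. Proposition 4.1(3) then gives the assertion on eigenvectors. ∎

## 7. Tracy–Widom fluctuations on the trapezoid

We prove Proposition 1.4. Let $h_x=n-\lfloor x/n\rfloor$. The lowest vertical mode in column $x$ is $\phi_x(y)=\sqrt{2/h_x}\sin(\pi y/h_x)$, extended by zero. Its energy is $e(h_x)$, where $e(h)=2-2\cos(\pi/h)$. Decompose each column of $\psi$ as $\psi_x=f_x\phi_x+\chi_x$ with $\chi_x\perp\phi_x$. Put
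$$
U_x=e(h_x)-e(n),\qquad b_x=\lambda\sum_y\mathfrak a(x,y)\phi_x(y)^2.
$$

*Kinetic energy.* The vertical spectral gap gives
$$
\|\nabla_2\psi\|^2-e(n)\|\psi\|^2\ge\sum_xU_xf_x^2+\tfrac12\|\nabla_2\chi\|^2,
$$
with equality if $\chi=0$.

The vectors $\psi_{x+1}-\psi_x$ and $(f_{x+1}-f_x,\chi_{x+1}-\chi_x)$ have equal norms unless $h_{x+1}\ne h_x$. At such a step, $\|\phi_{x+1}-\phi_x\|\le C/n$, so the norms differ by at most $C\|\psi_x\|/n$. The steps are $n$ apart, so
$$
\sum_{\rm steps}\|\psi_x\|^2\le C\big(n^{-1}\|\psi\|^2+n\|\nabla_1\psi\|^2\big).
$$
It follows that
$$
\|\nabla_1\psi\|^2=(1+O(n^{-1/10}))\big(\|\nabla f\|^2+\|\nabla_1\chi\|^2\big)+O(n^{-29/10})\|\psi\|^2.
$$

*Potential energy.* W.o.p., the sum of $\mathfrak a\mathbf 1_{\Omega_n}$ over every dyadic square of side $r\le2n$ is at most $n^{1/20}r$ in absolute value. For $F$ supported in $\Omega_n$, let $F_r$ be its average on squares of side $r$. Poincaré's inequality gives $\|F_r-F_{2r}\|_1\le Cr\|\nabla F\|_1$ and $\|F\|_1\le Cn\|\nabla F\|_1$. Telescoping over $r$ yields
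$$
\Big|\sum\mathfrak aF\Big|\le Cn^{1/20}\log n\,\|\nabla F\|_1.
$$
Take $F=\psi\psi'$ and use $\|\psi\|\le Cn\|\nabla\psi\|$. This gives
$$
\lambda\Big|\sum\mathfrak a\psi\psi'\Big|\le n^{-2/5}\|\nabla\psi\|\,\|\nabla\psi'\|.
$$
So the potential terms involving $\chi$ total at most $\frac14\|\nabla\chi\|^2+Cn^{-4/5}(\|\nabla f\|^2+n^{-2}\|f\|^2)$.

*Reduction to one dimension.* Let $K_\pm=-(1\pm Cn^{-1/10})\Delta+U+b$, acting on $f$ with zero boundary conditions. After subtracting $e(n)$, our operator is bounded below by $(K_-\oplus cn^{-2})-Cn^{-14/5}$. On $\{\chi=0\}$ its form is bounded above by $K_++Cn^{-14/5}$. Since $n^{-14/5}\ll n^{-8/3}\ll n^{-2}$, the min–max principle reduces the claim to $K_\pm$.

Put $l=(2\pi^2)^{-1/3}n^{4/3}$. By [RRV, Theorem 5.1], the lowest eigenvalues of $l^2K_\pm$ converge jointly to $(\mathsf X_j^\beta)$ provided that:

1. $l\sum_{x\le lt}(U_x+b_x)$ converges as a process to $t^2/2+\frac2{\sqrt\beta}B_t$, with $B$ a Brownian motion;
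2. $U\ge0$ and $ct-C\le l^2U_{\lfloor lt\rfloor}\le C(1+t)$;
3. the squared oscillation of $l\sum_{x\le lt}b_x$ on $[t,t+1]$ is at most $C_n(1+t)^{3/4}$, with $C_n$ tight.

We have $U_x\asymp n^{-3}\lfloor x/n\rfloor$, and the ratio tends to $2\pi^2$ when $x=o(n^2)$. The $b_x$ are independent and centered, with variance $3\lambda^2/(2h_x)$ and fourth moment $O(n^{-8})$. This gives (2), and Donsker's theorem gives (1) with $4/\beta=3\sigma^2/(4\pi^2)$. Doob's $L^4$ inequality and $\sum j^{-3/2}<\infty$ give (3). ∎

## Appendix A. Lattice points near the curve

We prove Lemma 3.1. Note that $cn^{-\delta/6}\le n\kappa\le Cn^{\delta/6}$.

**Part (1).** Poisson summation gives $g(w)=\sum_{j\in\mathbb Z^2}I(nj)$, where
$$
I(x)=\frac1{4\pi^2\kappa}\int_{[-\pi,\pi]^2}\frac{e^{ik\cdot x}\,dk}{\varepsilon(k)/\kappa^2-w}.
$$
In normal coordinates around $\Sigma$, dominated convergence gives $I(0)\to c_0(-w)^{-1/2}$. Stationary phase on the curves parallel to $\Sigma$ gives $|I(x)|\le C|x|^{-1/2}$. Integration by parts gives $|I(x)|\le C(\kappa|x|)^{-10}$.

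Use the first bound for $0<|j|\le n^{1/10}$ and the second for larger $|j|$. Both sums tend to zero. Convergence of derivatives follows from Vitali's theorem, since the functions $g$ are Stieltjes transforms of positive measures on $[0,\infty)$.

**Part (2).** Put $r=\max(\kappa,1/n)$, and let $\nu$ be arc length on $\Sigma$. Parametrize $\Sigma$ by its normal angle as $\Gamma(t)$, so that $\Gamma(t+\pi)=-\Gamma(t)$. The map $(t_1,t_2)\mapsto\Gamma(t_1)+\Gamma(t_2)$ has Jacobian comparable to $|\sin(t_1-t_2)|$. By strict convexity, each nonzero point has at most two preimages. We claim that
$$
\nu^{*3}(B(q,r))\le Cr^2\log n\qquad\text{for all }q.\tag{A.1}
$$

Consider the triples with $\max_{i,j}|\sin(t_i-t_j)|\in[\vartheta,2\vartheta]$, where $\vartheta\ge r$. Suppose the maximum is attained by $(t_1,t_2)$. Then $\sum_i\Gamma(t_i)=a\Gamma(t_3)+O(\vartheta)$ for some $a\in\{-1,1,3\}$. So $t_3$ lies in a set of measure $O(\vartheta)$. For each $t_3$, the admissible pairs $(t_1,t_2)$ have measure $O(r^2/\vartheta)$. Triples with maximum below $r$ have measure $O(r^3)$. Summing over dyadic $\vartheta$ proves (A.1).

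Let $\Pi_r$ be the periodization of the Poisson kernel $\frac1{2\pi}r(r^2+|k|^2)^{-3/2}$. Then $\omega\le Cr\,\nu*\Pi_r$, and $\Pi_r$ changes by a bounded factor over a lattice cell. Comparing sums with integrals, and using the semigroup property of $\Pi_r$, we get
$$
\omega^{*j}(q)\le CN^{j-1}r^j(\nu^{*j}*\Pi_{jr})(q),\qquad j=2,3.\tag{A.2}
$$
By (A.1),
$$
\sum_k\omega_k\rho(k+q)=\frac{\omega^{*3}(q)}m\le\frac{CNr^3\log n}\kappa\le Cn^{\delta/3}\log n=:A_0.
$$
This proves (2).

**Part (3).** Since $S(q)$ increases with $w$, we may take $w=w_*$. Then $S(0)=1$ and
$$
1-S(q)=\frac1{2m}\sum_k(M_k-M_{k-q})^2.\tag{A.3}
$$
Let $|q|$ denote the distance to $2\pi\mathbb Z^2$. For $|q|\ge\frac12$ we have $\nu^{*2}(B(q,r))\le Cr^{3/2}$. For pairs with $|\sin(t_1-t_2)|\ge r^{1/2}$ this follows from the Jacobian bound. In the other pairs $t_1$ is close to $t_2$. Then $t_1$ lies in a set of measure $O(r^{1/2})$ and determines $t_2$ up to $O(r)$.

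By (A.2), $S(q)\le Cr^{3/2}/\kappa\to0$ for $|q|\ge1$. So the set $\mathcal B=\{q:S(q)\ge\frac12\}$ lies in $\{|q|<1\}$. It has at most $CA_0$ points, because $\sum\rho(q)^2\le CA_0$.

For $q\ne0$, the multiples $q,2q,\dots$ are distinct as long as they remain in $\mathcal B$. Hence $jq\notin\mathcal B$ for some $j\le CA_0$. The triangle inequality in (A.3) gives
$$
1-S(q)\ge j^{-2}(1-S(jq))\ge cA_0^{-2}\ge1/A.\qquad∎
$$
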